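# How Large an Affine Distribution Shift Can a Classifier Withstand? A Universal Threshold for Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning under affine distribution shifts seeks a classifier that stays accurate when a device distorts all of its samples by one map $x\mapsto\Lambda x+\delta$. We ask how large this map can be before no such classifier exists. For $d$ independent standardized features with bounded fourth moments, the threshold does not depend on the feature distribution:
$$\|\Lambda-I\|_F^2+\|\delta\|^2\;\asymp\; d\,\frac{\log\log d}{\log d}.$$
Above it, every binary task admits a random shift under which every classifier is essentially no better than a constant. Below it, some nearly balanced task is robust to all affine shifts. The linear part is essential, since translations alone do not suffice for uniform features. Our shifts only overwrite a vanishing fraction of the coordinates, without seeing the sample. The result is therefore also a sharp theorem on non-adaptive coalitions in arbitrary product spaces.

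## 1 Introduction

In federated learning, samples collected by one device share that device's defects. Reisizadeh et al. (2020) model the defects by an affine map $x\mapsto\Lambda x+\delta$ common to all local samples. Their framework, FLRA, trains against the worst such map, with penalty $\lambda(\|\Lambda-I\|_F^2+\|\delta\|^2)$. They analyze optimization and generalization for this objective, and show experimentally that affine shifts damage standard classifiers.

These results do not say whether a robust classifier exists. For an adversary who sees each sample, concentration of measure gives an answer: on Gaussian data of norm about $\sqrt d$, perturbations of length $O(1)$ defeat every balanced task. An affine adversary must commit to its map before the sample is drawn, so that argument does not apply. It can erase the input by taking $\Lambda=0$, but this shift has size $\sqrt d$. Weak random noise leaves even a linear classifier almost intact.

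Can a well-chosen task withstand all affine shifts of size $c\sqrt d$? If not, how much can it withstand? We answer both questions for independent features. Our contributions are the following.

- We show that shifts of size $O(r_d)$, where $r_d=\sqrt{d\log\log d/\log d}$, bring every classifier close to the error of a constant one, on every task.
- We show that $r_d$ is optimal for each feature distribution separately. This locates the critical FLRA penalty at $\lambda\asymp r_d^{-2}$.
- We prove the underlying statement on arbitrary product spaces: any bounded function is hidden by blindly overwriting $O(d\log\log d/\log d)$ coordinates.

### 1.1 Related work

Three lines of work are relevant.

*Limits of robustness.* Fawzi et al. (2018) and Mahloujifar et al. (2019) prove that sample-dependent attacks are unavoidable. Shared translations were introduced by Moosavi-Dezfooli et al. (2017). Their existence has been proved under geometric conditions on the decision regions (Moosavi-Dezfooli et al., 2018; Dohmatob et al., 2022), and Dohmatob (2020) gives bounds through the overlap of translated class distributions. We know of no published $o(\sqrt d)$ bound for affine shifts that covers all tasks.

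*Coalitions.* On the uniform Boolean cube, $O(d/\log d)$ coordinates control any balanced function if they see the other coordinates first (Kahn et al., 1988). Bourgain et al. (1992) extended the underlying influence bound to product spaces. Friedgut (2004) conjectured that on the continuous cube some $o(d)$ coordinates can force one of the two outcomes. Filmus et al. (2019) proved this for arbitrarily biased bits. Our coalitions see nothing, and the alphabets are arbitrary.

*Tools.* We use the Poisson calculus in Last and Penrose (2017). The idea of splitting polynomials into pieces whose flattenings have small norm comes from Gaussian regularity lemmas (De and Servedio, 2014; see also Jones, 2026). Our slice condition resembles the globalness of Keevash et al. (2024). Lemma 1 is a fourth-moment Rosenthal inequality (Junge and Xu, 2008), and Lemma 3 is close to the operator weak monotonicity of Lin et al. (2023). Lemma 2 iterates a truncate-and-project argument in the style of Haagerup and Musat (2007). It is a restricted form of simultaneous smoothing (Drescher and Fawzi, 2013), whose general form is false (Collins, 2026).

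## 2 Learning Scenario

A *task* is the law $P$ of a pair $(X,Y)\in\mathbb R^d\times\{\pm1\}$. A *classifier* is any measurable $g:\mathbb R^d\to\{\pm1\}$. The best constant classifier has error $p_{\min}=\min_y\Pr(Y=y)$.

For a shift $h(x)=\Lambda x+\delta$, write
$$|h|^2=\|\Lambda-I\|_F^2+\|\delta\|^2,\qquad \mathrm{err}(g,h)=\Pr\big(g(h(X))\ne Y\big).$$
With the 0–1 loss and no restriction on the model, the population value of FLRA at one node is
$$V_\lambda(P)=\inf_g\sup_h\big\{\mathrm{err}(g,h)-\lambda|h|^2\big\}\in[0,p_{\min}].$$

Throughout, $d\ge16$, logarithms are natural unless indicated, and
$$\kappa=\frac{\log d}{\log\log d},\qquad r_d=\sqrt{d/\kappa}.$$

An *overwrite* $o=(S,\omega)$ replaces $x_i$ by a constant $\omega_i$ for each $i\in S$, as a camera with stuck pixels would. On $\mathbb R^d$ it is an affine shift with diagonal $\Lambda$, and $|o|^2=\sum_{i\in S}(1+\omega_i^2)$.

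## 3 The Proposed Random Shift

Overwrites do not commute, so we first turn them into additions. Regard $X_i$ as the mark of the earliest point of a marked Poisson process. Adding an earlier point then overwrites $X_i$. The label becomes a function of the point process, which we expand in Poisson chaos.

Weak Poisson noise damps the terms of degree above $k$. The remaining terms split into two kinds of pieces. A *localized* piece has small support in some of its variables, and we hide it by flooding that support with points. A *regular* piece is hidden by making the noise imitate it with a large random amplitude.

> **Algorithm 1: Random overwrite**
>
> **Input:** a task, a degree $k$ and a rate $\rho$.
>
> 1. Approximate the chaos kernels of $\mathbb E[Y\mid X]$ of degree at most $k$ by sums of localized and regular pieces (Lemma 4).
> 2. Draw Poisson points at $\rho$ times the intensity of the data.
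> 3. Add the points of Lemma 5 for each localized piece.
> 4. Group the regular pieces, and add the points of Lemma 6 for each group.
> 5. Draw independent standard exponential times $E_1,\dots,E_d$.
>
> **Output:** overwrite coordinate $i$ by the mark of its earliest added point, if that point precedes $E_i$.

The main difficulty is to keep all costs of the decomposition below $k^{O(k)}$. This permits $k\asymp\kappa$ and hence $\rho\asymp1/\kappa$. The construction is an existence proof, and we do not claim that it is efficient.

## 4 Theoretical Guarantees: Fragility, Robustness and Coalitions

**Assumption 1 (Independent features).** The coordinates of $X$ are independent, with $\mathbb EX_i=0$, $\mathbb EX_i^2=1$ and $\mathbb EX_i^4\le K_4$.

The coordinates need not be identically distributed. Under this assumption, $|h|^2=\mathbb E\|h(X)-X\|^2$. The constants $c,C>0$ depend only on $K_4$ in Theorems 1 and 2, and are absolute elsewhere. They are far from optimized, so the results are asymptotic in $d$.

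### 4.1 Every task is fragile

**Theorem 1.** *Let Assumption 1 hold and let $0<\rho\le1$. For every task there is a random overwrite $o$, independent of $(X,Y)$ and always satisfying $|o|^2\le\rho d$, such that every classifier $g$ has*
$$\mathbb E_o\,\mathrm{err}(g,o)\ge p_{\min}-Ce^{-c\rho\kappa}.$$

*Proof.* See Appendix C. ∎

In particular, each classifier has error at least $p_{\min}-\varepsilon$ under a single shift of size $O(r_d\sqrt{\log(2/\varepsilon)})$.

The result extends to a network in which node $i$ observes $h^i(X)$, with $\|\Lambda^i-I\|_{\rm op}\le1/2$ and $\|\delta^i\|\le1$. At that node use the shift $h^i\circ o\circ(h^i)^{-1}$, whose size is at most $6|o|$, and apply the theorem to $g\circ h^i$.

**Remark 1 (The linear part is needed).** Let the $X_i$ be uniform on $[-\sqrt3,\sqrt3]$, let $F(x)=\sqrt{2/d}\sum_i\sin(\pi x_i/\sqrt3)$, and let $Y=\operatorname{sign}F(X)$. Each summand keeps mean zero under translation. Hence $\mathbb E(F(X+\delta)-F(X))^2\le\pi^2\rho/3$ whenever $\|\delta\|^2\le\rho d$. By the Chebyshev and Berry–Esseen inequalities, such a translation changes the label with probability $O(\rho^{1/3}+d^{-1/2})$.

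**Remark 2 (Uncorrelated features are not enough).** Multiply a standard Gaussian vector by $\sqrt{1+Y/2}$, for an independent uniform label $Y$. The result is isotropic. Thresholding its norm has error $O(\rho)+o(1)$ under every shift with $|h|^2\le\rho d$.

### 4.2 Some task is robust up to the threshold

**Theorem 2.** *For every feature distribution satisfying Assumption 1, there is a polynomial threshold function $f$ with $|\mathbb Ef(X)|\le Cd^{-1/3}$ such that, simultaneously for all affine shifts $h$,*
$$\Pr\big(f(h(X))\ne f(X)\big)\le C\,\frac{|h|}{r_d}+Cd^{-1/3}.$$

*Proof.* See Appendix E. ∎

For Gaussian features, this task still succumbs to sample-dependent perturbations of length $O(1)$. So the transfer from affine to adversarial robustness observed by Reisizadeh et al. (2020) does not hold for all tasks.

**Corollary 1.** *Fix $K_4$ and let $d\to\infty$ under Assumption 1. If $\lambda r_d^2\to0$, then $V_\lambda(P)=p_{\min}-o(1)$ uniformly over tasks. If $\lambda r_d^2\to\infty$, then every feature distribution carries a task with $p_{\min}\to1/2$ and $V_\lambda(P)\to0$.*

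*Proof.* For the first claim, use Theorem 1 with $\rho\kappa=\min\{\kappa,(\lambda r_d^2)^{-1/2}\}$. For the second, use Theorem 2 and $Cr/r_d-\lambda r^2\le C^2/(4\lambda r_d^2)$. ∎

### 4.3 Coalitions in product spaces

Theorem 1 follows from a statement that involves no geometry.

**Theorem 3.** *Let $X_1,\dots,X_d$ be independent elements of standard Borel spaces $\Omega_i$. Let $c_i:\Omega_i\to[0,d^{3/4}]$ be measurable costs with $\mathbb Ec_i(X_i)\le1$, and let $0<\rho\le1$. For every measurable $f$ with $|f|\le1$, there is a random overwrite $o=(S,\omega)$, independent of $X$, such that $\sum_{i\in S}c_i(\omega_i)\le\rho d$ and*
$$\sup_{|g|\le1}\big|\mathrm{Cov}\big(f(X),g(o(X))\big)\big|\le Ce^{-c\rho\kappa}.$$

*Proof.* See Appendix C. ∎

Taking $c_i\equiv1$ shows that $O(d/\kappa)$ coordinates suffice for any fixed accuracy. Theorem 2 for uniform signs shows that this order is necessary. On the Boolean cube it exceeds the adaptive bound of Kahn et al. (1988) by a factor $\log\log d$.

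Theorem 3 also gives a quantitative form of Friedgut's conjecture. We claim no priority for the qualitative statement.

**Corollary 2.** *For $X$ as in Theorem 3, every measurable $\{\pm1\}$-valued $f$ and every $0<\varepsilon<1$, there are a sign $y$ and a set $S$ with $|S|\le C\log^2(2/\varepsilon)\,d/\kappa$ such that, with probability at least $1-\varepsilon$, the coordinates of $X$ in $S$ can be changed to make $f=y$.*

*Proof.* See Appendix F. ∎

Theorem 3 in turn rests on a dimension-free result for point processes.

**Theorem 4.** *There is an absolute $k_0$ with the following property. Let $k\ge k_0$ be an integer, $M=k^{3\cdot10^6k}$ and $\rho>0$. Let $\Xi$ be a Poisson process with finite intensity $\mu$ on a standard Borel space, and let $f$ be measurable with $|f|\le1$. There is a point process $\Delta=\Delta'+\Delta''$, constructed independently of $\Xi$, such that $\Delta'$ is contained in a Poisson process of intensity $(\rho+k^{-2})\mu$, $\mathbb E|\Delta''|\le M^2$, and*
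$$\sup_{|g|\le1}\big|\mathrm{Cov}\big(f(\Xi),g(\Xi+\Delta)\big)\big|\le(1+\rho)^{-k/2}+2e^{-k}.$$

*Proof.* See Appendix B. ∎

## Appendix A: Preliminaries and Useful Lemmas

Let $\mu$ be a finite measure on a standard Borel space $\mathcal Z$. For a function $F$ of finite point configurations, put $\nabla_xF(\eta)=F(\eta+x)-F(\eta)$. The iterated difference $\nabla^nF(\eta)$ is a symmetric function on $\mathcal Z^n$. We use three standard facts (Last and Penrose, 2017, Chapters 4, 18 and 19). In the first two, $\xi\sim\mathrm{Poi}(\nu)$ with $\nu$ finite.

**(F1) Mecke formula.** For square-integrable Hilbert-valued $F$ and $a\in L^2(\nu)$,
$$\mathbb E\Big[F(\xi)\int a\,d(\xi-\nu)\Big]=\int a(x)\,\mathbb E\nabla_xF(\xi)\,d\nu(x).$$
The compensated integral is an isometry, so Bessel's inequality gives $\int\|\mathbb E\nabla_xF(\xi)\|^2d\nu\le\mathbb E\|F(\xi)\|^2$.

**(F2) Fock representation.** For bounded real $F$ and $G$,
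$$\mathbb E[F(\xi)G(\xi)]=\sum_{n\ge0}\frac1{n!}\big\langle\mathbb E\nabla^nF(\xi),\mathbb E\nabla^nG(\xi)\big\rangle_{L^2(\nu^n)}.$$

**(F3) Perturbation formula.** If $\xi_t\sim\mathrm{Poi}((a_0+ta)\mu)$ with bounded nonnegative densities, and $F$ is bounded, then $\frac d{dt}\mathbb EF(\xi_t)=\int a(x)\,\mathbb E\nabla_xF(\xi_t)\,d\mu$.

A *tensor* is an element $R\in L^2(\mu^n;\mathcal K)$, where $\mathcal K$ is a separable real Hilbert space. Its $n$ arguments are its *legs*, and $\|R\|$ is its Hilbert norm. For a set $A$ of legs we use the following notation.

| Notation | Meaning |
|---|---|
| $R_A$ | the operator with rows indexed by $A$, and columns by the other legs and $\mathcal K$ |
| $\Vert R\Vert_A$, $\Vert R_A\Vert_4$ | its operator norm and Schatten 4-norm |
| $m_A(R,E)$ | the $\ell_2$ norm of its $\lfloor E\rfloor$ largest singular values |
| $R[x_A]$ | the slice obtained by fixing the legs in $A$ |
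| $\mathrm{sl}_A(R)$ | the essential supremum of $\Vert R[x_A]\Vert$ |
| $q_A(R)$ | $\int\Vert R[x_A]\Vert^4d\mu^A$ |
| $R(z)$ | the integral of a specified leg against a random measure $z$ |

We call $R$ *$(\epsilon,\theta)$-spread* if $\|R\,\mathbf 1\{\|R[x_A]\|>\epsilon\}\|\le\theta$ for every nonempty $A$. Two elementary observations are used repeatedly.

**(T1)** A contraction acting only on the rows, or only on the columns, of $R_A$ increases none of its singular values. In the second case it also increases no slice norm $\|R[x_A]\|$.

**(T2)** The number $m_A(R,E)$ is the maximum of $\langle R,\chi\rangle$ over $\|\chi\|\le1$ with $\operatorname{rank}\chi_A\le E$. If $\|R\|\le1$, then $R$ is within $m_A(R,E)$ of a tensor with $\|\cdot\|_A\le E^{-1/2}$.

The first lemma controls the effect of integrating out one leg.

**Lemma 1.** *Let $\xi\sim\mathrm{Poi}(\alpha^2\mu)$ and $z=(\xi-\alpha^2\mu)/\alpha$. If a leg $l\notin A$ is integrated against $z$, then*
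$$\mathbb E\|R(z)_A\|_4^4\le\|R_A\|_4^4+2\|R_{A\cup l}\|_4^4+\alpha^{-2}q_{\{l\}}(R),$$
$$\mathbb E\,q_A(R(z))\le3q_A(R)+\alpha^{-2}q_{A\cup l}(R).$$

The second turns separate approximate bounds into simultaneous exact ones.

**Lemma 2.** *Let $\psi\in L^2(\mu^n;\mathcal K)$ be $(\epsilon,\theta)$-spread, with $\|\psi\|\le1$ and $0<\epsilon,\theta\le1$. Let $\tau_1,\dots,\tau_n\ge\epsilon^{1/3}$. For nonempty $A$, let $\ell_A$ be the distance from $\psi$ to $\{R:\|R\|_A\le\tau_{\max A}\}$. Then there is a contraction $W$ on $L^2(\mu^n)$ such that $\psi'=W\psi$ satisfies, for all nonempty $A$,*
$$\|\psi'\|_A\le\frac{(7n)^{2n}}\theta\,\tau_{\max A},\qquad \mathrm{sl}_A(\psi')\le\frac{(7n)^{2n}}\theta\,\epsilon,$$
*and*
$$\|\psi-\psi'\|\le e\Big(n\sum_A\ell_A^2\Big)^{1/2}+15^n\theta.$$

The third bounds the overlap of tensors that have low rank on incomparable sets.

**Lemma 3.** *Let $\|\chi\|,\|\chi'\|\le1$, and let $\chi_A$ and $\chi'_B$ have rank at most $D$, where neither of $A,B$ contains the other. For all $E_1,E_2>0$,*
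$$|\langle\chi,\chi'\rangle|\le\frac D{\sqrt{E_1E_2}}+m_{A\setminus B}(\chi,E_1)+m_{B\setminus A}(\chi,E_2).$$

Now fix a large $k$, let $M$ be as in Theorem 4, and put
$$\Gamma_j=(k^je^k)^{20000}.$$
A tensor $\chi\in L^2(\mu^n)$ with $\|\chi\|\le1$ is an *atom* if, for some $1\le j\le n$, it is of one of the following kinds.

- It is *localized* if it vanishes outside $U\times\mathcal Z^{n-j}$, where $\mu^j(U)\le M$.
- It is *regular of type $(j,N)$*, with $1\le N\le M$, if $\operatorname{rank}\chi_{[j]}\le N$ and
$$\|\chi\|_A^2\le\frac1{N\Gamma_j}\quad(\emptyset\ne A\subseteq[j-1]),\qquad \mathrm{sl}_A(\chi)\le\frac1{N\Gamma_j}\quad(\emptyset\ne A\subseteq[j]).$$

No operator norm bound is required for sets containing leg $j$. This asymmetry is what makes the bounds in the next lemma attainable.

**Lemma 4.** *For every symmetric unit tensor $G\in L^2(\mu^n)$ with $1\le n\le k$, some atom $\chi$ satisfies $\langle G,\chi\rangle\ge e^{-800k}$.*

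The last two lemmas hide the two kinds of atoms.

**Lemma 5.** *Let $U\subseteq\mathcal Z^j$ and $K>0$. There is a point process $\Delta$ with $\mathbb E|\Delta|\le j2^jK\mu^j(U)$ such that $\|\mathbf 1_U\,\mathbb E\nabla^jv(\Delta)\|\le2^j/\sqrt K$ for every Hilbert-valued $v$ with $\sup_\eta\|v(\eta)\|\le1$.*

**Lemma 6.** *Let $T\in L^2(\mu^j;\mathbb R^N)$ have $\|T\|\le1$. Suppose that $\|T\|_A\le\tau$ for nonempty $A\subseteq[j-1]$ and $\mathrm{sl}_A(T)\le\tau^2$ for nonempty $A\subseteq[j]$. Let $0<\alpha\le1/8$ and $1\le\sigma\le1/\tau$. There is a point process $\Delta$, contained in a Poisson process of intensity $(j+1)\alpha^2\mu$, such that*
$$|\mathbb E\langle T,\nabla^jv(\Delta)\rangle|\le\alpha^{-4j}\Big(\frac{\sqrt N}\sigma+\sigma\tau\Big)$$
*for every $\mathbb R^N$-valued $v$ with $\|\nabla^iv(\eta)\|\le1$ for all $\eta$ and $0\le i\le j+1$.*

All six lemmas are proved in Appendix D.

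## Appendix B: Proof of Theorem 4

Put $f_n=\mathbb E\nabla^nf(\Xi)/\sqrt{n!}$. Given $g$ with $|g|\le1$, put $u(\eta)=\mathbb Eg(\Xi+\eta)$. By (F2),
$$\sum_n\|f_n\|^2\le1,\qquad\|\nabla^nu(\eta)\|\le\sqrt{n!}\quad\text{for every }\eta.\tag{1}$$
Also, for every $\Delta$ independent of $\Xi$,
$$\mathrm{Cov}\big(f(\Xi),g(\Xi+\Delta)\big)=\sum_{n\ge1}\langle f_n,g_n\rangle,\qquad g_n=\frac{\mathbb E\nabla^nu(\Delta)}{\sqrt{n!}}.\tag{2}$$

We build $\Delta$ as a sum of independent components that do not depend on $g$. When analyzing one component we condition on the others. This replaces $u$ by some $u(\cdot+\eta_0)$, which still satisfies (1).

**High degrees.** The first component is $\mathrm{Poi}(\rho\mu)$. Applying (F2) with intensity $(1+\rho)\mu$ gives $\sum_n(1+\rho)^n\|g_n\|^2\le1$. So the terms $n>k$ in (2) total at most $(1+\rho)^{-k/2}$ in absolute value.

**Decomposition.** For each $1\le n\le k$, start from $G=f_n$. Lemma 4 supplies an atom $\chi$ with $t=\langle G,\chi\rangle\ge e^{-800k}\|G\|$. Subtract $t$ times the symmetrization of $\chi$ from $G$. This lowers $\|G\|^2$ by at least $t^2$, and $t\le1$.

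After $\lceil2ke^{1600k}\rceil$ steps, the remainder has norm at most $e^{-k}\|f_n\|$. The remainders contribute at most $e^{-k}$ to (2), and at most $J=e^{1601k}$ atoms are used in total. Since $g_n$ is symmetric, it suffices to arrange that each of these atoms satisfies
$$|\langle\chi,g_n\rangle|\le e^{-k}/J.\tag{3}$$

**Localized atoms.** For each one, add the process of Lemma 5 with $K=4^ke^{2k}J^2$. Taking $v=\nabla^{n-j}u/\sqrt{n!}$ gives (3). These components form $\Delta''$, and $\mathbb E|\Delta''|\le Jk2^kKM\le M^2$.

**Regular atoms.** Write each one as $\chi=\sum_i\chi_i\otimes\mathbf e_i$, with at most $N$ orthonormal vectors $\mathbf e_i\in L^2(\mu^{n-j})$. Group the atoms by $j$ and by the power of two $\bar N$ with $\bar N/2<N\le\bar N$. For large $k$ there are at most $k^3/2$ groups.

Within a group, concatenate all the functions $\chi_i$ and divide by $\sqrt J$. The resulting tensor $T$ has at most $J\bar N$ output coordinates. Row Gram operators and squared slice norms add under concatenation, so $T$ satisfies the hypotheses of Lemma 6 with $\tau^2=2/(\bar N\Gamma_j)$. Add the process of that lemma, with
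$$\alpha=k^{-3},\qquad\sigma=\bar N^{1/2}\Gamma_j^{1/4}.$$

For a given atom, set $v_i=\langle\mathbf e_i,\nabla^{n-j}u\rangle/\sqrt{(n+1)!}$ on its coordinates and $v_i=0$ on the others. By (1), this $v$ is admissible. Therefore
$$|\langle\chi,g_n\rangle|\le\sqrt{(k+1)J}\;k^{12j}\,(\sqrt J+\sqrt2)\,\Gamma_j^{-1/4}\le e^{-k}/J.$$

These components lie in independent Poisson processes of total intensity at most $(k^3/2)(2k)k^{-6}\mu=k^{-2}\mu$. Together with the first component they form $\Delta'$. ∎

## Appendix C: Proofs of Theorems 3 and 1

### C.1 Proof of Theorem 3

Take $k=\lfloor c_0\kappa\rfloor$, with $c_0$ a small absolute constant such that $M^2\le d^{1/8}$. We may assume $k\ge k_0$ and $\rho k\ge8$, since otherwise the empty overwrite works for large $C$.

For each $i$, take an independent unit-rate Poisson process on $[0,\infty)$, marked by independent copies of $X_i$. Realize $X_i$ as the mark of its first point, which arrives at time $E_i$. The vector $(E_i)$ is independent of $X$.

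Let $\Xi$ consist of all points (index, time, mark) with time at most $2\log d$. Let $\pi$ read off the earliest mark of each index, with fixed measurable conventions for ties and missing indices. Outside an event of probability at most $1/d$, every index occurs in $\Xi$ and $X=\pi(\Xi)$.

Apply Theorem 4 to $f\circ\pi$ with rate $\rho/8$, drawing $\Delta$ independently of all the marked processes. Let $S$ consist of the indices $i$ at which $\Delta$ has a point before time $E_i$, and put $\omega_i=\pi(\Delta)_i$. This overwrite depends only on $\Delta$ and $(E_i)$, so it is independent of $X$. When every index occurs in $\Xi$, we have $o(X)=\pi(\Xi+\Delta)$ almost surely.

It remains to bound the cost. The process $\Delta'$ lies in a Poisson process of relative rate $r=\rho/8+k^{-2}\le\rho/4$. The total cost of that process's points with index $i$ and time below $E_i$ has mean at most $r$ and second moment at most $rd^{3/4}+2r^2$. These totals are independent across $i$. By Chebyshev's inequality, their sum exceeds $\rho d/2$ with probability at most $12d^{-1/4}/\rho$.

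The points of $\Delta''$ have expected total cost at most $d^{7/8}$. This cost exceeds $\rho d/2$ with probability at most $2d^{-1/8}/\rho$.

Replace $o$ by the empty overwrite whenever its cost exceeds $\rho d$. All exceptional events together have probability $O(e^{-k})$. The covariance is therefore at most
$$(1+\rho/8)^{-k/2}+O(e^{-k})\le Ce^{-c\rho\kappa}.\qquad∎$$

### C.2 Proof of Theorem 1

Condition on the event that $1+X_i^2\le d^{3/4}$ for all $i$. Its complement has probability at most $(3+K_4)/\sqrt d$, and the conditional feature law is still a product. Under that law, the costs $c_i(x)=(1+x^2)/2$ satisfy the hypotheses of Theorem 3.

Apply Theorem 3 to $f(x)=\mathbb E[Y\mid X=x]$ with budget $\rho/2$. Then $|o|^2\le\rho d$. After removing the conditioning,
$$\mathbb E[Yg(o(X))]\le|\mathbb EY|+Ce^{-c\rho\kappa}.$$
The average error equals $(1-\mathbb E[Yg(o(X))])/2$, and $p_{\min}=(1-|\mathbb EY|)/2$. ∎

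## Appendix D: Proofs of Useful Lemmas

### D.1 Proof of Lemma 1

The measure $z$ has covariance $\mu$ and fourth cumulant $\alpha^{-2}\mu$. Write $O_x=R[x]_A$, and expand $\|R(z)_A\|_4^4$ as a trace.

The two noncrossing pairings give $\|R_A\|_4^4$ and $\|R_{A\cup l}\|_4^4$. The crossing pairing gives
$$\iint\operatorname{tr}\big((O_xO_y^\top)^2\big)\,d\mu\,d\mu\le\iint\|O_xO_y^\top\|_F^2\,d\mu\,d\mu=\|R_{A\cup l}\|_4^4.$$
The cumulant gives $\alpha^{-2}\int\|O_x\|_4^4\,d\mu\le\alpha^{-2}q_{\{l\}}(R)$.

For the second inequality, apply the first to each slice $R[x_A]$ with an empty row set. Bound the Schatten norms by Hilbert norms and integrate over $x_A$. ∎

### D.2 Proof of Lemma 2

**Step 1: Truncated norms.** Put $\Phi_\tau(t)=\min\{t^2,t^4/\tau^2\}$. Let $H_A^\tau(R)$ be the sum of $\Phi_\tau$ over the singular values of $R_A$, and let
$$Q_A^\tau(R)=\int\Phi_\tau(\|R[x_A]\|)\,d\mu^A.$$
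We allow $A=\emptyset$. Both quantities decrease in $\tau$. Set
$$\gamma=(1+1/n)^2,\qquad L=2(n+1)^2,\qquad b=L^n/\theta.$$

For any splitting $R=R'+R''$,
$$H_A^{L\tau}(R)\le\gamma\|R'\|^2+\frac{\|R''_A\|_4^4}{4\tau^2}.\tag{4}$$
Indeed, let $t_i$ and $t_i''$ be the ordered singular values of $R_A$ and $R''_A$. If $t_i''\le t_i/(n+1)$, then $t_i^2\le\gamma(t_i-t_i'')^2$. Otherwise $t_i^4\le(n+1)^4(t_i'')^4$. Now use Mirsky's inequality, $\sum_i(t_i-t_i'')^2\le\|R'\|^2$.

**Step 2: Integrating legs.** In this proof, $z=\xi-\mu$ with $\xi\sim\mathrm{Poi}(\mu)$. If a leg $l\notin A$ is integrated against $z$, then
$$\mathbb EH_A^{L\tau}(R(z))\le\gamma\big(H_A^\tau+H_{A\cup l}^\tau+Q_{\{l\}}^\tau\big)(R),\tag{5}$$
$$\mathbb EQ_A^{L\tau}(R(z))\le\gamma\big(2Q_A^\tau+Q_{A\cup l}^\tau\big)(R).\tag{6}$$

To prove (5), obtain $R''$ from $R$ by applying three orthogonal projections:

- the left singular projection of $R_A$ for singular values at most $\tau$;
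- the right singular projection of $R_{A\cup l}$ for singular values at most $\tau$;
- multiplication by $\mathbf 1\{\|R[x_l]\|\le\tau\}$.

They act on disjoint factors, so $\|R-R''\|^2$ is at most the sum of the three discarded squared norms. By Lemma 1 and (T1), $\mathbb E\|R''(z)_A\|_4^4$ is at most twice the sum of the three retained fourth-power sums. Now (4) gives (5).

For (6), apply (5) to each slice with an empty row set, and use $H_{\{l\}}^\tau(\cdot)\le\Phi_\tau(\|\cdot\|)$.

Let $\psi_l=\psi(z_1,\dots,z_{l-1})$, where the $z_i$ are independent copies of $z$. Clipping singular values and applying (4) gives
$$H_A^{L\tau_{\max A}/\theta}(\psi)\le\gamma\ell_A^2+\theta^2.$$
Also, $Q_A^t(\psi)\le2\theta^2$ if $A\ne\emptyset$ and $t\ge\epsilon/\theta$, or if $A=\emptyset$ and $t\ge1/\theta$.

Iterating (5) and (6) produces at most $3^{n-1}$ terms, counted with multiplicity. Starting from $H_{\{l\}}$, each $H_A$ with $\max A=l$ occurs exactly once. Since $\gamma^n\le e^2$,
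$$\mathbb EH_{\{l\}}^{b\tau_l}(\psi_l)\le e^2\Big(\sum_{\max A=l}\ell_A^2+3^n\theta^2\Big),\qquad \mathbb EQ_{\{l\}}^{b\epsilon}(\psi_l),\ \mathbb EQ_\emptyset^b(\psi_l)\le e^23^n\theta^2.\tag{7}$$

**Step 3: The smoothing map.** For a tensor $R$ with legs $l,\dots,n$, obtain $\bar R$ by three successive operations. First shrink each slice $R[x_l]$ to norm at most $b\epsilon$. Then clip the singular values across leg $l$ at $b\tau_l$. Finally shrink the whole tensor to norm at most $b$.

Each operation is a metric projection onto a convex set, so it is 1-Lipschitz. Each multiplies its input by a contraction on leg $l$. Each also preserves the earlier constraints, because spectral clipping can equally be performed on the columns.

Let $\Psi_{n+1}$ be the identity, and define
$$\Psi_l(R)[x]=\mathbb E\nabla_xF(\xi),\qquad F(\xi)=\Psi_{l+1}(\bar R(z)).$$
By (F1) and downward induction, $\Psi_l$ is 1-Lipschitz and fixes zero. In the same way, $\|\langle\Psi_l(R),\mathbf e\rangle\|\le\|\langle R,\mathbf e\rangle\|$ for all $\mathbf e\in\mathcal K$. This last property shows that $\psi'=\Psi_1(\psi)$ equals $W\psi$ for some contraction $W$.

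Since $R[x]=\nabla_xR(z)$, (F1) also gives
$$\|R-\Psi_l(R)\|\le\|R-\bar R\|+\big(\mathbb E\|R(z)-\Psi_{l+1}(R(z))\|^2\big)^{1/2}.$$
Because the three operations are 1-Lipschitz,
$$\|R-\bar R\|\le Q_{\{l\}}^{b\epsilon}(R)^{1/2}+H_{\{l\}}^{b\tau_l}(R)^{1/2}+Q_\emptyset^b(R)^{1/2}.$$
Iterate with Minkowski's inequality, insert (7), and apply Cauchy–Schwarz over $l$. This proves the distance bound, since $3en3^{n/2}\le15^n$.

**Step 4: The exact bounds.** We show by downward induction that, for every $R$ and every nonempty $A\subseteq\{l,\dots,n\}$,
$$\|\Psi_l(R)\|_A\le6b\tau_{\max A},\qquad\mathrm{sl}_A(\Psi_l(R))\le2^{|A|-1}b\epsilon.$$
Both prefactors are at most $(7n)^{2n}/\theta$.

Suppose first that $A'=A\setminus\{l\}$ is nonempty. The induction hypothesis bounds $F$ on $A'$ for every $\xi$. Apply the Bessel inequality in (F1) to $F_{A'}\mathbf e$ and to $F_{A'}^\top\mathbf e$, for unit vectors $\mathbf e$. This gives the operator bounds for $A'\cup l$ and for $A'$, respectively. Applying it to $F[x_{A'}]$ gives the slice bound for $A'$. The slice bound for $A'\cup l$ holds because $\nabla_xF$ is a difference of two values of $F$.

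Now let $A=\{l\}$. The Lipschitz property gives $\|\Psi_l(R)[x]\|\le\|\bar R[x]\|\le b\epsilon$. For the operator bound we may assume $\tau=\tau_l<1$, since $\|\Psi_l(R)\|\le b$. Take a bounded $a\ge0$ with $\|a\|\le1$, and an independent $\zeta\sim\mathrm{Poi}(\tau a\mu)$. Then
$$\mathbb E\|F(\xi+\zeta)-F(\xi)\|^2\le\mathbb E\Big\|\int\bar R\,d\zeta\Big\|^2\le\tau^2(b\tau)^2+\tau b^2\epsilon\le2b^2\tau^4.$$
The likelihood ratio $\mathcal L$ of $\xi+\zeta$ with respect to $\xi$ satisfies
$$\mathbb E\Big(\mathcal L-1-\tau\int a\,dz\Big)^2=e^{\tau^2\|a\|^2}-1-\tau^2\|a\|^2\le\tau^4.$$
As $\mathbb E\|F\|^2\le b^2$, these estimates give $\|\mathbb E[F\int a\,dz]\|\le3b\tau$. By (F1), the left side is $\|\int a(x)\Psi_l(R)[x]\,d\mu\|$. Splitting a general $a$ into its positive and negative parts completes the induction. ∎

### D.3 Proof of Lemma 3

Let $\Pi_1$ project onto the range of $\chi_A$. Collect an orthonormal basis of this range into a tensor $V_1\in L^2(\mu^A;\mathbb R^D)$, padding with zeros, so that $\|V_1\|^2\le D$.

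Let $\Theta_1$ be the left singular projection of $(V_1)_{A\setminus B}$ for singular values above $\sqrt{D/E_1}$. Its rank is at most $E_1$. Define $\Pi_2,V_2,\Theta_2$ in the same way from $\chi'_B$, $B\setminus A$ and $E_2$.

In these bases, the operator $\Pi_1(I-\Theta_1)(I-\Theta_2)\Pi_2$ is obtained by pairing $(I-\Theta_1)V_1$ with $(I-\Theta_2)V_2$ along $A\cap B$. It factors as
$$L^2(\mu^{A\setminus B})\otimes\mathbb R^D\to\mathbb R^D\otimes L^2(\mu^{A\cap B})\otimes\mathbb R^D\to\mathbb R^D\otimes L^2(\mu^{B\setminus A}).$$
The two maps have norms at most $\sqrt{D/E_1}$ and $\sqrt{D/E_2}$. Hence
$$|\langle\chi,(I-\Theta_1)(I-\Theta_2)\chi'\rangle|\le D/\sqrt{E_1E_2}.$$
The projections $\Theta_1$ and $\Theta_2$ commute. Removing the two factors therefore changes the inner product by at most $\|\Theta_1\chi\|+\|\Theta_2\chi\|$, and (T2) finishes the proof. ∎

### D.4 Proof of Lemma 4

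Suppose that $\|\mathbf 1_UG\|\ge e^{-800k}$ for some nonempty set of legs $A$ and some $U\subseteq\mathcal Z^A$ of measure at most $M$. By symmetry we may take $A$ to be an initial segment, and $\mathbf 1_UG/\|\mathbf 1_UG\|$ is the required localized atom. Assume from now on that no such $U$ exists.

**Step 1: Choosing $j$ and $N$.** Put
$$\beta=\frac1{1000\log k},\qquad\varphi(j)=220\Big(2j+\frac{k\log_2j}{\log k}\Big).$$
Choose $j\in[n]$ and an integer $N\ge1$ maximizing
$$m_{[j]}(G,N)\,N^{-\beta}e^{-\varphi(j)}.$$
The pair $(n,1)$ has value $e^{-\varphi(n)}\ge e^{-760k}$. Hence $m:=m_{[j]}(G,N)\ge e^{-760k}$ and $N\le k^{760000k}$.

Project the columns of $G_{[j]}$ onto a top-$N$ right singular space $\mathcal K_0$, and divide by $m$. This gives a unit tensor $\phi\in L^2(\mu^j;\mathcal K_0)$ that is symmetric in its $j$ legs. Moreover, $\langle G,\chi\rangle=m\langle\phi,\chi\rangle$ for all $\chi\in L^2(\mu^j;\mathcal K_0)$.

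Write
$$\Gamma=\Gamma_j,\qquad\theta=\Gamma^{-\beta}=e^{-20(j+k/\log k)},\qquad D=N\Gamma^3.$$
Then $e^{-40k}\le\theta\le e^{-20j}$, $(7j)^{2j}/\theta\le\Gamma^{1/2}$ and $D^3\le M$.

By (T1), symmetry and maximality, $m_B(\phi,E)\le(E/N)^\beta e^{\varphi(|B|)-\varphi(j)}$ for nonempty $B\subseteq[j]$. If $|B|\le j/2$, the last factor is at most $\theta^{11}$. Consequently,
$$m_B(\phi,N/\Gamma)\le\theta\quad\text{for all nonempty }B,\tag{8}$$
$$m_B(\phi,N\Gamma^{10})\le\theta\quad\text{if }1\le|B|\le j/2.\tag{9}$$
Our assumption on $G$ also gives
$$\|\mathbf 1_U\phi\|\le\theta\quad\text{if }B\ne\emptyset,\ U\subseteq\mathcal Z^B,\ \mu^B(U)\le M.\tag{10}$$

**Step 2: Choosing a low-rank part.** Let $\Pi_B$ and $\Pi'_B$ be the left and right singular projections of $\phi_B$ for singular values above $D^{-1/2}$. They have rank at most $D$, and $\Pi_B\phi=\Pi'_B\phi$. By symmetry, $y_{|B|}=\|\Pi_B\phi\|$ depends only on $|B|$.

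Choose $a\in[j]$ maximizing $128^{-a}\binom jay_a^2$. Since $y_j^2\ge1-N/D\ge1/2$, we have $y_a\ge16^{-j}>\theta$. By (9), this forces $a>j/2$. Fix a set $A$ of size $a$ containing $j$, and put $\psi=\Pi_A\phi$.

Let $B\subset A$ be nonempty of size $a-r$, where $r\ge1$. List the $q=\binom{j-a+r}r$ sets $A_i$ of size $a$ that contain $B$, and put
$$\chi_i=\Pi_B\Pi_{A_i}\phi=\Pi'_{A_i}\Pi_B\phi.$$
Each $\chi_i$ has rank at most $D$ across $A_i$. By symmetry,
$$\|\chi_i\|^2=\langle\Pi_B\phi,\chi_i\rangle=\|\Pi_B\psi\|^2.$$

For $i\ne i'$, both differences of $A_i$ and $A_{i'}$ avoid $B$ and have size below $j/2$. By (T1) and the two formulas for $\chi_i$, the bound (9) holds for $\chi_i$ on both differences. Lemma 3 therefore gives $|\langle\chi_i,\chi_{i'}\rangle|\le3\theta$. Expanding $\|\Pi_B\phi-\sum_i\chi_i\|^2\ge0$ yields
$$\|\Pi_B\psi\|^2\le y_{a-r}^2/q+3q\theta.$$

There are $\frac ra\binom ar$ such sets $B$ avoiding $j$, and $\binom ar/q=\binom j{a-r}/\binom ja$. The choice of $a$ now gives
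$$\sum_{\emptyset\ne B\subseteq A\setminus j}\|\Pi_B\psi\|^2\le\frac{y_a^2}a\sum_{r\ge1}r\,128^{-r}+3\cdot4^j\theta.\tag{11}$$

**Step 3: Smoothing inside $A$.** Apply Lemma 2 to the legs of $\psi$ in $A$, absorbing the other legs into $\mathcal K$. Take
$$\epsilon=D^{-3/2},\qquad\tau_l=D^{-1/2}\ \ (l\in A\setminus j),\qquad\tau_j=(N/\Gamma)^{-1/2}.$$
Slices of norm above $\epsilon$ occupy measure at most $D^3\le M$. So $\psi$ is $(\epsilon,\theta)$-spread, by (T1) and (10).

If $j\in B\subseteq A$, then $\ell_B\le\theta$ by (8), (T1) and (T2). If $B\subseteq A\setminus j$, then $\ell_B\le\|\Pi_B\psi\|$, because $(I-\Pi_B)\psi=\Pi'_A(I-\Pi_B)\phi$ has $\|\cdot\|_B\le D^{-1/2}$.

Using (11) and $e\sqrt{128}/127<1/4$, we obtain $\psi'=W\psi$, with $W$ acting on $A$, such that
$$\|\psi-\psi'\|\le\frac{y_a}4+2e\sqrt{j4^j\theta}+15^j\theta\le\frac{y_a}2.$$
Since $\Pi'_A\psi'=\psi'$,
$$\langle\phi,\psi'\rangle=\langle\psi,\psi'\rangle\ge y_a^2/2\ge256^{-j}/2.\tag{12}$$
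For nonempty $B\subseteq A$, the lemma also gives
$$\|\psi'\|_B\le\begin{cases}(N\Gamma^2)^{-1/2},&j\notin B,\\ \Gamma N^{-1/2},&j\in B,\end{cases}\qquad\mathrm{sl}_B(\psi')\le\epsilon':=\Gamma^{1/2}\epsilon.\tag{13}$$
Finally, $\psi'_A$ has rank at most $D$, and $\psi'$ inherits (9) and (10) on sets disjoint from $A$.

**Step 4: Sets not contained in $A$.** Let $B\subseteq[j-1]$ with $B\not\subseteq A$. Then $j\in A\setminus B$ and $1\le|B\setminus A|<j/2$. Apply Lemma 3 with $E_1=N\Gamma^{-3}$ and $E_2=N\Gamma^{10}$. Together with (T2), (13) and (9), it gives
$$m_B(\psi',D)\le\Gamma^{-1/2}+\Gamma^{-1/2}+\theta\le3\theta.\tag{14}$$

We next check that $\psi'$ is $(\epsilon',\theta)$-spread on all $j$ legs. For subsets of $A$ this follows from (13), and for sets disjoint from $A$ it follows from (10).

For any other set $B$, write $\psi'=\sum_ip_i\otimes\mathbf e_i$ across $A$, with at most $D$ orthonormal vectors $\mathbf e_i$. By Cauchy–Schwarz,
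$$\|\psi'[x_B]\|^2\le\|\psi'[x_{B\cap A}]\|^2\sum_i\|\mathbf e_i[x_{B\setminus A}]\|^2.$$
The last sum has integral at most $D$, so it exceeds one only on a set $U$ of measure at most $D$. Outside $U$ the slice has norm at most $\epsilon'$, and $\|\mathbf 1_U\psi'\|\le\theta$ by (10).

**Step 5: Smoothing on all legs.** Apply Lemma 2 to $\psi'$ with $\epsilon'$ in place of $\epsilon$, with $\tau_l=(N\Gamma^2)^{-1/2}$ for $l<j$, and with $\tau_j=1$. By (13) and (14), every $\ell_B$ is at most $3\theta$.

The output $\chi$ takes values in $\mathcal K_0$ and has norm at most one. Its operator norms on nonempty subsets of $[j-1]$ are at most $(N\Gamma)^{-1/2}$. Its slices have norm at most $\Gamma\epsilon\le1/(N\Gamma)$. So $\chi$ is regular of type $(j,N)$.

Moreover, $\|\chi-\psi'\|\le2\cdot15^j\theta\le256^{-j}/4$. By (12),
$$\langle G,\chi\rangle\ge e^{-760k}\,256^{-k}/4\ge e^{-800k}.\qquad∎$$

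### D.5 Proof of Lemma 5

For each nonempty $B\subseteq[j]$, draw an independent Poisson process of tuples with intensity $K\mu^j|_U$. For each tuple $x$ drawn, add the points $x_B=\sum_{l\in B}x_l$ to $\Delta$. The bound on $\mathbb E|\Delta|$ follows.

Applying (F1) to the process indexed by $B$ gives
$$K\int_U\|\mathbb E[v(\Delta+x_B)-v(\Delta)]\|^2\,d\mu^j\le1.$$
Now use the triangle inequality and the identity
$$\nabla^j_xv(\eta)=\sum_{B\ne\emptyset}(-1)^{j-|B|}\big(v(\eta+x_B)-v(\eta)\big).\qquad∎$$

### D.6 Proof of Lemma 6

Draw independent $\xi_1,\dots,\xi_{j-1}\sim\mathrm{Poi}(\alpha^2\mu)$ and $\mathbf s\sim\mathcal N(0,I_N)$. Put
$$z_l=\frac{\xi_l-\alpha^2\mu}\alpha,\qquad R_l=T(z_1,\dots,z_{l-1}),\qquad w=\sigma\langle R_j,\mathbf s\rangle\in L^2(\mu).$$
Given these variables, draw $\zeta_w\sim\mathrm{Poi}(\alpha^2(1+\sin w)\mu)$ by thinning an independent $\mathrm{Poi}(2\alpha^2\mu)$. Set $\eta=\sum_l\xi_l$ and $\Delta=\eta+\zeta_w$.

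Let $K_0=(2/\alpha)^j$. Initially $q_A(T)\le\tau^4$ for all nonempty $A$, and $\|T_A\|_4^4\le\tau^2$ if also $j\notin A$. Let $R$ be obtained by integrating any subset of the first $j-1$ legs. By Lemma 1, every nonempty set $A$ of remaining legs satisfies
$$\mathbb E\,q_A(R)\le K_0^2\tau^4,\qquad\mathbb E\|R_A\|_4^4\le K_0^2\tau^2\ \text{ if }j\notin A.\tag{15}$$

Put $I_l=\mathbb E\langle R_l,\nabla^{j-l+1}v(\Delta)\rangle$. We must bound $I_1$.

**The last leg.** Gaussian integration by parts and (F3) give
$$\mathbb E\langle\mathbf s,v(\Delta)\rangle=\alpha^2\sigma\,\mathbb E\langle\cos(w)R_j,\nabla v(\Delta)\rangle.$$
We have $1-\cos w\le|w|$ and $\mathbb E\|wR_j\|^2=\sigma^2\mathbb Eq_{\{j\}}(R_j)$. Hence
$$|I_j|\le\frac{\sqrt N}{\alpha^2\sigma}+K_0\sigma\tau^2.\tag{16}$$

**The other legs.** Fix $l<j$, and let $V(\eta,w)=\mathbb E_{\zeta_w}\nabla^{j-l}v(\eta+\zeta_w)$. Adding a point $x$ to $\xi_l$ changes $w$ by
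$$w_x=t\,\langle R_l[x](z_{l+1},\dots,z_{j-1}),\mathbf s\rangle,\qquad t=\sigma/\alpha.$$
Apply (F1) to $\xi_l$. The increment $V(\eta+x,w)-V(\eta,w)$ contributes $\alpha I_l$, so
$$\frac{I_{l+1}}\alpha-I_l=\mathbb E\int\big\langle R_l[x],\,V(\eta+x,w+w_x)-V(\eta+x,w)\big\rangle\,d\mu(x).$$

Use (F3) to second order, and Taylor's formula for the sine. The last difference equals
$$\alpha^2\int\cos(w(y))\,w_x(y)\,\big(\nabla_yV+\nabla_x\nabla_yV\big)(\eta,w)\,d\mu(y),$$
up to an error of norm at most $(\|w_x\|^2+\|w_x\|_{L^4}^2)/2$. Only differences of $v$ of order at most $j+1$ occur here. By Cauchy–Schwarz,
$$\begin{aligned}\Big|\frac{I_{l+1}}\alpha-I_l\Big|\le{}&\mathbb E\Big\|\int R_l[x]\otimes w_x\,d\mu\Big\|+\Big(\mathbb E\int\|R_l[x]\|^2\|w_x\|^2d\mu\Big)^{1/2}\\&+\frac12\,\mathbb E\int\|R_l[x]\|\big(\|w_x\|^2+\|w_x\|_{L^4}^2\big)\,d\mu.\end{aligned}$$

Conditionally on $R_l$, we have $\mathbb E\langle w_x,w_{x'}\rangle=t^2\langle R_l[x],R_l[x']\rangle$. So by (15) the first term is at most
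$$t\big(\mathbb E\|(R_l)_{\{l\}}\|_4^4\big)^{1/2}\le tK_0\tau,$$
and the second is at most $tK_0\tau^2$.

For the third term, note that $\mathbb E\|R_l\|^2\le1$. Using (15) with $A=\{l\}$ and with $A=\{l,j\}$ gives
$$\mathbb E\int\|R_l[x]\|^3d\mu\le K_0\tau^2,\qquad\mathbb E\int\|w_x\|_{L^4}^4d\mu\le3t^4K_0^2\tau^4.$$
The third term is therefore at most $2t^2K_0\tau^2$. Since $\sigma\tau\le1$,
$$|I_l|\le|I_{l+1}|/\alpha+4\alpha^{-2}K_0\sigma\tau.$$
Iterating from (16) gives
$$|I_1|\le4j2^j\alpha^{-2j-1}\big(\sqrt N/\sigma+\sigma\tau\big).$$
This proves the lemma, because $4j2^j\le8^j\le\alpha^{-j}$. ∎

## Appendix E: Proof of Theorem 2

We may assume that $d$ is large in terms of $K_4$, and consider only shifts with $|h|\le\sqrt d$. Choose an odd $k\in[30\kappa,30\kappa+2]$ and a standard Gaussian tensor $G\in(\mathbb R^d)^{\otimes k}$. Writing $\hat x=x/\|x\|$ and $\hat0=0$, put
$$p(x)=\langle G,\hat x^{\otimes k}\rangle,\qquad f=\operatorname{sign}p.$$

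**Good inputs.** Let $\bar X_i$ be the centered version of $X_i\mathbf 1\{|X_i|\le d^{1/4}\}$. Then $\mathbb E\|X-\bar X\|^2\le K_4\sqrt d$. By Hoeffding's inequality, $\|\langle\bar X,u\rangle\|_{L^{2k}}\le C\sqrt k\,d^{1/4}\|u\|$ for every fixed $u$.

Let $\mathcal G_h$ be the event that
$$\tfrac34\sqrt d\le\|X\|\le2\sqrt d,\qquad\max\{\|X-\bar X\|,\|h(X)-X\|\}\le k^{-1/4}\sqrt d.$$
The Chebyshev and Markov inequalities give $\Pr(\mathcal G_h^c)\le d^{-1/3}+\sqrt k\,|h|^2/d$.

On $\mathcal G_h$ we have $\|h(X)\|\ge\sqrt d/2$, and $h(X)=\bar X+W$ with $\|W\|\le2k^{-1/4}\sqrt d$. For an independent copy $X'$,
$$\langle h(X),h(X')\rangle=\langle\bar X,h(X')\rangle+\langle W,\bar X'\rangle+\langle W,W'\rangle.$$
Restricted to both good events, this variable has $L^{2k}$ norm at most $C\sqrt k\,d^{3/4}+4d/\sqrt k\le5d/\sqrt k$.

It follows that the second-moment matrix of $\widehat{h(X)}^{\otimes k}\mathbf 1_{\mathcal G_h}$ has Frobenius norm, and hence operator norm, at most
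$$(20/\sqrt k)^k\le d^{-10}.\tag{17}$$

**One shift.** Let $\ell:\mathbb R^2\to[0,1]$ be $d$-Lipschitz, equal to one within distance $1/d$ of $\{(s,t):st\le0\}$, and zero beyond distance $2/d$. Define
$$\mathcal E_h(G)=\mathbb E_X\big[\ell\big(p(X),p(h(X))\big)\mathbf 1_{\mathcal G_h}\big].$$

For fixed nonzero $x,y$, the variables $p(x)$ and $p(y)$ are standard Gaussians with correlation $\langle\hat x,\hat y\rangle^k$. Their signs differ with probability
$$\frac1\pi\arccos\langle\hat x,\hat y\rangle^k\le\frac{\sqrt k}2\|\hat x-\hat y\|\le\sqrt k\,\frac{\|x-y\|}{\|x\|}.$$
Hence $\mathbb E_G\mathcal E_h\le\frac43\sqrt{k/d}\,|h|+4/d$.

By (17), applied to $h$ and to the identity, $\mathcal E_h$ is $\sqrt2\,d^{-4}$-Lipschitz in $G$. By Gaussian concentration, it exceeds its mean by $1/d$ with probability at most $e^{-d^6/4}$.

**All shifts.** Take a $d^{-k}$-net of $\{h:|h|\le\sqrt d\}$, in the Euclidean metric on $(\Lambda,\delta)$, that contains the identity. It can be chosen with $\exp(O(d^2k\log d))$ elements. With probability tending to one, the concentration bound holds on the whole net and $\|G\|\le2d^{k/2}$.

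Let $h'$ be within $d^{-k}$ of a net point $h$. Outside an event of probability $d^{-2}$, we have $\|h'(X)-h(X)\|\le d^{1-k}$. On $\mathcal G_h$ this implies $|p(h'(X))-p(h(X))|\le1/d$. A change of label under $h'$ then forces $\ell(p(X),p(h(X)))=1$. Thus
$$\Pr\big(f(h'(X))\ne f(X)\big)\le\mathcal E_h+\Pr(\mathcal G_h^c)+d^{-2}\le3\sqrt{k/d}\,|h'|+2d^{-1/3}.$$
Since $k\asymp\kappa$, this is the required bound.

**Balance.** Let $\mathcal B(G)$ be the integral over $\mathcal G_{\rm id}$ of $d\cdot p(X)$ clipped to $[-1,1]$. It has mean zero and is $d^{-4}$-Lipschitz by (17). So $|\mathcal B|\le1/d$ with probability tending to one. Finally,
$$|\mathbb Ef(X)|\le|\mathcal B|+\Pr(\mathcal G_{\rm id}^c)+\mathcal E_{\rm id}\le2d^{-1/3}.$$
Any $G$ for which all these events hold proves the theorem. ∎

## Appendix F: Proof of Corollary 2

Maintain a finite family $\mathcal F$ of overwrites, starting with the empty overwrite. For $y=\pm1$, let
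$$B_y=\{x:f(o(x))\ne y\text{ for all }o\in\mathcal F\}.$$
These two sets are disjoint. While both have probability above $\varepsilon$, apply Theorem 3 with unit costs to the centered function
$$\varepsilon\Big(\frac{\mathbf 1_{B_{+1}}}{\Pr(B_{+1})}-\frac{\mathbf 1_{B_{-1}}}{\Pr(B_{-1})}\Big).$$
Choose $\rho=C\log(2/\varepsilon)/\kappa$ so that the covariance bound is at most $\varepsilon/3$. If this $\rho$ exceeds one, the corollary holds with $S=[d]$.

Testing against $g=\mathbf 1_{B_{+1}}$ gives
$$\sum_{y=\pm1}\Pr\big(o(X)\in B_y\mid X\in B_y\big)\le\frac43.$$
So for some fixed $o$ and some $y$, the corresponding probability is at most $2/3$. Enlarge $\mathcal F$ to $\mathcal F\cup(\mathcal F\circ o)$. This replaces each $B_y$ by $B_y\cap o^{-1}(B_y)$, and multiplies $\Pr(B_{+1})\Pr(B_{-1})$ by at most $2/3$.

After $O(\log(2/\varepsilon))$ rounds, some $B_y$ has probability at most $\varepsilon$. Let $S$ consist of all coordinates used, at most $\rho d$ per round. ∎
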